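# Covariance Extension in Total Variation Distance with a Degree Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximation of a spectral measure in total variation distance, subject to exact moment constraints and to a bound on the order of the approximant. Without the order bound, the extremum measure deletes frequency bands from the prior, and in general it is not rational. We determine what rationality costs. For a prior of order $m$ and $n$ covariance lags, or a filter bank with $n$ states, some spectrum of order at most $3m+3n+4$ meets the constraints exactly and is at most five times as far from the prior as the best measure of any kind. At order $N$ the factor improves to $1+C\exp(-\pi\sqrt{(N-3m)/n})$, where $C$ is an absolute constant. The constant $\pi$ in the exponent cannot be increased. The worst-case order needed for a factor $1+\varepsilon$ is $\Theta(m+n\log^2(1/\varepsilon))$. The main tool is a rational majorant of the indicator of a union of bands, whose out-of-band power is at most an absolute constant times the in-band power of the prior.

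**Keywords:** Total variation distance, spectral measures, rational covariance extension, degree constraint.

## I. Introduction

A stationary signal is often known through finitely many covariances and a prior guess of its spectrum. A model of the signal should reproduce the covariances and stay close to the prior. It should also be rational of low order, because the order is the dimension of the filter that realizes it.

The theory of rational covariance extension [2], [3] meets these requirements by selecting a distance whose minimizer happens to be rational. This has been done for relative entropy [4], the Hellinger distance [5], the Itakura–Saito distance [6], and certain alpha divergences [7].

Charalambous, Tzortzis, Loyka and Charalambous [1] proposed total variation for approximating spectral measures under moment constraints, with order reduction in view. This distance admits spectral lines, and it controls the error in the output variance of every filter of bounded gain. They solved the extremum problem with one linear constraint and no restriction on the order. Their solution removes all the mass from one part of the space and leaves another part untouched. For spectra this is an ideal band-stop filter, which has infinite order. The relation between total variation and model order was thus left undetermined.

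This paper answers the following questions for scalar spectra.

- (a) Can an interpolant whose order is linear in the size of the problem be optimal in total variation up to an absolute factor?
- (b) How fast does that factor tend to one as the order grows?
- (c) How much does exact moment matching add to the error of order reduction?

Let $R^-$ be the least distance from the prior to a measure that meets the constraints, and let $R_N^-$ be the least distance among such measures of order at most $N$. For a prior of order $m$, constraints of degree $n$, and $N\ge 3m+3n+4$, we prove

$$
R^-\le R_N^-\le\Big(1+\min\Big\{4,\;Ce^{-\pi\sqrt{(N-3m)/n}}\Big\}\Big)R^- . \tag{1}
$$

The bound is uniform in the location of the poles, the dynamic range of the prior, the conditioning of the data, and the size of $R^-$. We also prove that $\pi$ is the best possible constant. We know of no earlier bound on $R_N^-/R^-$ that depends only on the orders. For the solutions in [4], [5], [7], the corresponding ratio is unbounded even when $n=1$.

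Several ingredients are classical.

- (i) The dual functional is modelled on entropy minimization [4], [9]. Singular mass at the zeros of the Lagrange multiplier also appears in [8].
- (ii) Replacing a bounded density by a union of arcs, and exponentiating its Cauchy transform, are techniques from Markov's moment problem [10].
- (iii) The root-exponential rate comes from Newman's approximation of $|x|$ [11], in the sharp form due to Ganelius [12]. The converse adapts Newman's logarithmic integral.

The main new step is Proposition IV.4, which turns an additive error estimate into the relative estimate (1).

Section II states the problems. Section III constructs nearly extremal measures on abstract spaces. Section IV gives the results for rational spectra. Section V compares them with other distances, and Section VI works out two examples. The converse is proved in the Appendix.

## II. Extremum Problems

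Let $\mathbb T$ be the unit circle, with angle $\theta$ and normalized Lebesgue measure $\sigma$. Write $\mathcal M_1$ for the set of probability measures. For a signed measure with Jordan decomposition $\xi=\xi^+-\xi^-$, the total variation norm $\|\xi\|$ is the mass of $\xi^++\xi^-$. For $\mu,\nu\in\mathcal M_1$, the distance $\|\nu-\mu\|$ is therefore twice the mass of $(\mu-\nu)^+$.

Let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$, and let $\mathcal T_k^+$ be its cone of nonnegative elements. A function has *order at most $k$* if it equals $P/Q$ with $P,Q\in\mathcal T_k$ and $Q>0$. The finite nonnegative measures of order at most $k$ form the set

$$
\mathcal S_k=\{\nu:\ Q\nu=P\sigma\ \text{ for some }P,Q\in\mathcal T_k^+,\ Q\not\equiv0\}.
$$

Since $\nu$ is finite, the zeros of $Q$ on $\mathbb T$ cancel in $P/Q$. Thus $\mathcal S_k$ consists of the sums of $s\le k$ point masses, called spectral lines, and a density of order at most $k-s$. Real processes correspond to measures that are even in $\theta$.

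Fix $n\ge1$ and a strictly positive $Q_0\in\mathcal T_n$, and put

$$
\mathcal U=\{T/Q_0:\ T\in\mathcal T_n\}. \tag{2}
$$

This space contains the constants. The *moments* of $\nu$ are the integrals $\int\ell\,d\nu$, $\ell\in\mathcal U$. For $Q_0=1$ they amount to the covariance lags $0,\dots,n$. For a stable filter bank $(zI-A)^{-1}B$ with one input and $n$ states, the choice $Q_0=|\det(zI-A)|^2$ includes the state covariance among the moments. This is the setting of [4].

**Problem II.1.** Given a prior $\mu\in\mathcal M_1$, functions $\ell_1,\dots,\ell_p\in\mathcal U$ and a set $\mathcal D\subset\mathbb R^p$, suppose that

$$
\mathbb Q=\Big\{\nu\in\mathcal M_1:\ \Big(\int\ell_j\,d\nu\Big)_{j=1}^p\in\mathcal D\Big\}
$$

is nonempty. Find $R^-=\inf_{\nu\in\mathbb Q}\|\nu-\mu\|$.

A single inequality constraint gives the second extremum problem of [1]. A one-point set $\mathcal D$ gives exact interpolation.

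**Problem II.2.** With the same data and an integer $N$, find

$$
R_N^-=\inf_{\nu\in\mathbb Q\cap\mathcal S_N}\|\nu-\mu\|.
$$

This problem is nonconvex even if $\mathcal D$ is convex.

### A. Related Extremum Problems

1. *Order reduction without moment constraints.* For arbitrary $\mu\in\mathcal M_1$, put
$$e_k(\mu)=\inf\{\|\nu-\mu\|:\ \nu\in\mathcal S_k\cap\mathcal M_1\}.$$
Clearly $R_N^-\ge\max\{R^-,e_N(\mu)\}$. Question (c) asks whether the two constraints together can cost much more than each does separately.

2. *Worst-case variance over a ball.* For $\ell\in\mathcal U$, the first extremum problem of [1] is
$$D^+(R)=\sup\Big\{\int\ell\,d\nu:\ \nu\in\mathcal M_1,\ \|\nu-\mu\|\le R\Big\}.$$
Let $D_N^+(R)$ be the same supremum restricted to $\mathcal S_N$.

## III. Characterization of Nearly Extremal Measures on Abstract Spaces

In this section $\mathbb T$ is replaced by a compact metric space $\Sigma$. The space $\mathcal U$ is any finite-dimensional space of real continuous functions that contains the constants, and $\mathcal U^+$ is its cone of nonnegative functions.

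The extremum measure of [1] keeps or deletes mass according to whether a function is below or above a threshold. We replace this rule by a rational one. A *switch of degree at most $d$* is a quotient $h=h_1/h_2$ of coprime polynomials of degree at most $d$, both nonnegative on $[0,\infty)$, such that

$$
\eta(h)=\max\Big\{\sup_{0\le\lambda<1}(1-\lambda)h(\lambda),\ \ \sup_{\lambda>1}\frac{\lambda-1}{h(\lambda)}\Big\}<\infty .
$$

The value $h(\lambda)=+\infty$ is allowed. Finiteness of $\eta(h)$ implies that $h(\lambda)\to\infty$ as $\lambda\to\infty$.

**Lemma III.1.** Let $\mu,\nu^\circ\in\mathcal M_1$, and let $b:\Sigma\to[0,1]$ be measurable. Assume that

$$
\int\Pi\,d\nu^\circ>0\quad\text{and}\quad\int\Pi(1-b)\,d\mu\le\int\Pi\,d\nu^\circ\qquad\text{for all }\Pi\in\mathcal U^+\setminus\{0\}. \tag{3}
$$

Let $h$ be a switch, and let $G$ be measurable with $0<G<\infty$ $\mu$-a.e. Then there are $\Lambda\in\mathcal U^+$ and a measure $\zeta\ge0$ such that

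$$
\nu=\frac{\mu}{1+G\,h(\Lambda)}+\zeta \tag{4}
$$

has the same moments as $\nu^\circ$. For this $\Lambda$ and every such $\zeta$,

$$
\|\nu-\mu\|\le2\int b\,d\mu+2\eta(h)\int\Big((1-b)G+\frac bG\Big)d\mu . \tag{5}
$$

*Proof.* On $\mathcal U^+$ define

$$
J(\Lambda)=\int_\Sigma\int_0^{\Lambda(\theta)}\frac{d\lambda}{1+G(\theta)h(\lambda)}\,\mu(d\theta)-\int\Lambda\,d\nu^\circ . \tag{6}
$$

The inner integrand lies in $[0,1]$, is continuous in $\lambda$, and tends to zero as $\lambda\to\infty$. By dominated convergence, the first term is $o(\|\Lambda\|_\infty)$ as $\|\Lambda\|_\infty\to\infty$. By (3) and finite dimensionality, $\int\Lambda\,d\nu^\circ$ is at least a fixed positive multiple of $\|\Lambda\|_\infty$. Hence the continuous function $J$ has a maximizer $\Lambda$.

Put $a=1/(1+Gh(\Lambda))$. Differentiating $J$ in the directions $\Pi\in\mathcal U^+$ and $\pm\Lambda$ gives

$$
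\int\Pi a\,d\mu\le\int\Pi\,d\nu^\circ\quad(\Pi\in\mathcal U^+),\qquad\int\Lambda a\,d\mu=\int\Lambda\,d\nu^\circ . \tag{7}
$$

The functional $\Pi\mapsto\int\Pi\,d\nu^\circ-\int\Pi a\,d\mu$ is therefore nonnegative on $\mathcal U^+$. Since $1\in\mathcal U$, the Riesz extension and representation theorems represent it by a measure $\zeta\ge0$. Then $\nu=a\mu+\zeta$ has the moments of $\nu^\circ$. In particular $\nu\in\mathcal M_1$, and so

$$\|\nu-\mu\|\le2\int(1-a)\,d\mu .$$

By (3) and the equality in (7), $\int\Lambda(1-a-b)\,d\mu\le0$. Using $1-a-b=(1-b)(1-a)-ba$, we obtain

$$
\int(1-a-b)\,d\mu\le\int(1-\Lambda)(1-a-b)\,d\mu=\int\big[(1-b)(1-\Lambda)(1-a)+b(\Lambda-1)a\big]d\mu .
$$

Since $1-a\le Gh(\Lambda)$, we have $(1-\Lambda)(1-a)\le\eta(h)G$. Since $a\le1/(Gh(\Lambda))$, we have $(\Lambda-1)a\le\eta(h)/G$. This proves (5). ∎

The estimate uses only the first-order conditions (7), so it holds at every stationary point of $J$. If $h$ is nondecreasing, then $J$ is concave.

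**Lemma III.2.** For every $d\ge1$ there is

1. an increasing switch of degree $d$ with $\eta(h)\le1/(2d)$;
2. a switch of degree at most $d$ with $\eta(h)\le C_0e^{-\pi\sqrt d}$, where $C_0$ is absolute.

*Proof.* (1) For $d=1$ take $h=2\lambda$. For $d\ge2$ take $h=\lambda^d$. The two suprema are then $d^d/(d+1)^{d+1}$ and $(d-1)^{d-1}/d^d$, and both are at most $1/(2d)$.

(2) We use the following lemma of Ganelius [12], see also [13]. For each $\gamma>0$ there is a constant $K_\gamma$ such that, for every $k\ge1$, some positive numbers $t_1,\dots,t_k$ satisfy

$$
\max_{0\le t\le1}t^\gamma|Z(t)|\le K_\gamma e^{-\pi\sqrt{\gamma k}},\qquad Z(t)=\prod_{j=1}^k\frac{t_j-t}{t_j+t}.
$$

For $d\ge3$ take $\gamma=1/2$, $k=\lfloor(d-1)/2\rfloor$ and

$$h(\lambda)=\lambda\,Z\Big(\frac{1-\lambda}{1+\lambda}\Big)^2 .$$

The degree is at most $2k+1\le d$. Put $t=|1-\lambda|/(1+\lambda)$. For $\lambda<1$ we have $(1-\lambda)h(\lambda)\le2tZ(t)^2$. For $\lambda>1$, the identity $Z(-t)=1/Z(t)$ gives $(\lambda-1)/h(\lambda)\le2tZ(t)^2$. Thus

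$$\eta(h)\le2K_{1/2}^2e^{-\pi\sqrt{2k}},\qquad \sqrt{2k}\ge\sqrt d-\sqrt2 .$$

The cases $d\le2$ follow from (1) after enlarging $C_0$. ∎

**Remark III.3.** Suppose the first condition in (3) holds. Take $b=d(\mu-\nu^\circ)^+/d\mu$ and $G=1$. Then (5) gives

$$\|\nu-\mu\|\le\|\nu^\circ-\mu\|+2\eta(h).$$

This applies to any prior, including spectra of random fields. The error is additive, so the degree needed for a given relative accuracy grows as $\|\nu^\circ-\mu\|\to0$. Example B shows that no better choice of $h$ removes this defect. The weight $G$ has to be adapted to the prior.

## IV. Characterization of Nearly Extremal Measures for Rational Spectra

We return to the circle and to the space (2).

### A. Problem II.2: Upper Bound

The main theorem replaces an arbitrary measure by one of low order, with the same moments and nearly the same distance from the prior.

**Theorem IV.1.** Let $\mu\in\mathcal S_m\cap\mathcal M_1$, and let $h$ be a switch of degree at most $d$. For every $\nu^\circ\in\mathcal M_1$ there is a probability measure

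$$\nu\in\mathcal S_{3m+(d+2)n+4}$$

that has the same moments as $\nu^\circ$ and satisfies

$$
\|\nu-\mu\|\le\big(1+8\eta(h)\big)\|\nu^\circ-\mu\|. \tag{8}
$$

If $\mu$, $\nu^\circ$ and $Q_0$ are even, then $\nu$ can be chosen even. Moreover, (1) holds with an absolute constant $C$ for all $N\ge3m+3n+4$.

The proof follows two lemmas and a proposition.

**Lemma IV.2.**

1. $\mathcal S_k+\mathcal S_l\subset\mathcal S_{k+l}$. If $\mu\in\mathcal S_k$ has a density and $a$ is a bounded quotient of two elements of $\mathcal T_l^+$, then $a\mu\in\mathcal S_{k+l}$.
2. $\mathcal S_k\cap\mathcal M_1$ is weakly compact.
3. The convolution of $\mu\in\mathcal S_k\cap\mathcal M_1$ with a Poisson kernel has a strictly positive density of order at most $k$.

*Proof.* Part (1) follows by clearing denominators.

For (2), suppose $Q_j\nu_j=P_j\sigma$, and normalize by $\|Q_j\|_\infty=1$. Then $\int P_j\,d\sigma\le1$. Along a subsequence, $P_j$ and $Q_j$ converge uniformly and $\nu_j$ converges weakly. The relation passes to the limit, and the limit of $Q_j$ is nonzero.

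For (3), a density of order at most $j$ equals $\operatorname{Re}f$, where $f$ is rational of degree at most $j$ and holomorphic on the closed disc. Smoothing with radius $\rho$ gives $\operatorname{Re}f(\rho z)$, which again has order at most $j$. Each spectral line becomes a Poisson kernel, which has order one. ∎

The next lemma is a form of Markov's theorem [10].

**Lemma IV.3.** Let $w>0$ be continuous and let $b:\mathbb T\to[0,1]$ be measurable. For every $k\ge0$ there is a union $E$ of at most $k+1$ arcs, possibly empty or the whole circle, such that

$$\int(1_E-b)\,T\,w\,d\sigma=0\qquad\text{for all }T\in\mathcal T_k .$$

If $b$ and $w$ are even, then so is $1_E$.

*Proof.* Map each measurable $b':\mathbb T\to[0,1]$ to the vector of integrals of $b'w$ against the standard basis of $\mathcal T_k$ and against $\cos((k+1)\theta)$. The image is convex, and it is compact by weak-* compactness.

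Among the points of the image whose $\mathcal T_k$ coordinates agree with those of $b$, take the one with the largest last coordinate. It is a boundary point, so it has a supporting hyperplane. Hence there is a nonzero $\Pi\in\mathcal T_{k+1}$ such that every $b'$ representing this point maximizes $\int b'\Pi w\,d\sigma$.

Since $\Pi$ has at most $2k+2$ zeros, such a $b'$ equals $1_{\{\Pi>0\}}$ a.e. The set $\{\Pi>0\}$ has at most $k+1$ components. In the even case $b'(-\theta)$ represents the same point, so it equals $b'(\theta)$ a.e. ∎

We now construct the weight. In filtering terms, the next proposition gives a filter that passes $E$ and whose leakage is comparable to the power in $E$. No transition band is required, and the prior may be arbitrarily large just outside $E$.

**Proposition IV.4.** Let $\mu=r\sigma$, where $r>0$ has order at most $m$. Let $E$ be a union of at most $s$ arcs, with $\sigma(E)>0$. There is a function $g\ge0$ of order at most $2m+s+2$, with finitely many zeros, such that

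$$
g\ge1\ \text{ on }E,\qquad\int_{\mathbb T\setminus E}g\,d\mu\le\frac{3\pi^2}{2}\,\mu(E). \tag{9}
$$

If $r$ and $1_E$ are even, then $g$ can be chosen even.

*Proof.* **Step 1: a second set of arcs.** Write $r=P/Q$ with $P,Q\in\mathcal T_m$ and $Q>0$. Apply Lemma IV.3 with $w=1/Q$, $k=m$ and $b=\frac12 1_E$. It gives a union $F$ of at most $m+1$ arcs such that

$$
y=\pi\big(1_F-\tfrac12 1_E\big)\qquad\text{satisfies}\qquad\int y\,\frac TQ\,d\sigma=0\quad(T\in\mathcal T_m). \tag{10}
$$

Taking $T=Q$ gives $\int y\,d\sigma=0$. Taking $T=P$ gives $\mu(F)=\mu(E)/2$. We have $|y|=\pi/2$ on $E$, $y=\pi$ on $F\setminus E$, and $y=0$ elsewhere. Therefore

$$
\int y^2\,d\mu\le\frac{\pi^2}{4}\mu(E)+\pi^2\mu(F)=\frac{3\pi^2}{4}\mu(E). \tag{11}
$$

**Step 2: the conjugate function has the same weighted norm.** Define

$$
u(z)=i\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,y(\theta)\,\sigma(d\theta),\qquad|z|<1 .
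$$

Then $u$ belongs to the Hardy space $H^2$, $u(0)=0$, and the boundary values are $u=x+iy$ with $x$ real. Since $y$ has mean zero, $u$ is $2i$ times the orthogonal projection of $y$ onto $H^2$. We claim that

$$
\int x^2\,d\mu=\int y^2\,d\mu . \tag{12}
$$

For $\mu=\sigma$ this is the classical identity for conjugate functions [14]. The orthogonality (10) makes it hold for the weight $r$ as well.

By the Fejér–Riesz theorem, $Q=|q|^2$, where $q$ is a polynomial of degree at most $m$ with no zeros in the closed disc. Put $q^*(z)=z^m\overline{q(1/\bar z)}$. The function $B=zq^*/q$ is a Blaschke product of degree $m+1$, and

$$H^2\ominus BH^2=\{p/q:\ \deg p\le m\}.$$

Indeed, both spaces have dimension $m+1$, and for $v\in H^2$ we have $\langle Bv,p/q\rangle=\int z^{m+1}\bar p\,v/q\,d\sigma=0$.

On the circle, $p/q=p\bar q/Q$, and the real and imaginary parts of $p\bar q$ lie in $\mathcal T_m$. Thus (10) gives

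$$\langle u,p/q\rangle=2i\langle y,p/q\rangle=0 .$$

Hence $u=Bv$ for some $v\in H^2$. Since $r=z^mP/(qq^*)$ on $\mathbb T$,

$$
r\,u^2=\frac{z^2\,(z^mP)\,q^*\,v^2}{q^3}.
$$

Here $z^mP$ is a polynomial. The right side therefore belongs to $H^1$ and vanishes at the origin, so $\int u^2\,d\mu=0$. The real part of this equation is (12).

**Step 3: exponentiation.** For an arc $(\alpha,\beta)$, direct integration gives

$$
\exp\Big(i\pi\int_\alpha^\beta\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\sigma(d\theta)\Big)=e^{-i(\beta-\alpha)/2}\,\frac{e^{i\beta}-z}{e^{i\alpha}-z}.
$$

Since $2y=\pi(2\cdot1_F-1_E)$, the function $Y=e^{2u}$ is rational of degree at most $2(m+1)+s$. Away from the endpoints of the arcs, its boundary values are

$$Y=-e^{2x}\ \text{ on }E,\qquad Y=e^{2x}\ \text{ on }\mathbb T\setminus E .$$

It is not constant, because $Y(0)=1$ and $Y<0$ on $E$. Put

$$
g=\frac{(Y-1)^2}{Y^2+1}. \tag{13}
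$$

This rational function has degree $2\deg Y$, takes values in $[0,2]$ on $\mathbb T$, and has finitely many zeros. Its poles are symmetric with respect to $\mathbb T$, so $\deg Y$ of them lie in the disc. Multiplying $g$ by $\prod|z-z_j|^2$, taken over these poles $z_j$, gives an element of $\mathcal T_{\deg Y}$. Hence $g$ has order at most $\deg Y\le 2m+s+2$.

On $E$ we have $Y<0$, so $g\ge1$. Off $E$,

$$g=1-\frac1{\cosh2x}\le2x^2,$$

because $\cosh t\le e^{t^2/2}$. Combining this with (11) and (12) proves (9).

In the even case, choose $P$ and $Q$ even. Then $y$ is even and $x$ is odd, so reflection sends $Y$ to $1/Y$. This leaves (13) unchanged. ∎

*Proof of Theorem IV.1.* Assume first that $\mu$ has a strictly positive density $r$ of order at most $m$, and that $\nu^\circ$ satisfies the first condition in (3). Put $\delta=\frac12\|\nu^\circ-\mu\|$. If $\delta=0$, take $\nu=\mu$. Suppose $\delta>0$.

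*The bands.* Let $b_0=d(\mu-\nu^\circ)^+/d\mu$. Then $0\le b_0\le1$, $\int b_0\,d\mu=\delta$, and $(1-b_0)\mu\le\nu^\circ$. Apply Lemma IV.3 to $b_0$ with $w=r/Q_0$ and $k=n$. We obtain a union $E$ of at most $n+1$ arcs such that $1_E\mu$ and $b_0\mu$ have the same moments. Thus $\mu(E)=\delta$, and (3) holds with $b=1_E$.

*The distance.* Let $g$ be given by Proposition IV.4. Its order is at most $2m+n+3$. Apply Lemma III.1 with $b=1_E$ and $G=g/4$. By (9),

$$
\int_{\mathbb T\setminus E}G\,d\mu+\int_E\frac{d\mu}{G}\le\Big(\frac{3\pi^2}{8}+4\Big)\delta<8\delta .
$$

Hence (5) gives (8).

*The order.* Write $\Lambda=T/Q_0$ and $g=P_g/Q_g$. The factor multiplying $\mu$ in (4) is

$$
a=\frac{4Q_gQ_0^d\,h_2(T/Q_0)}{4Q_gQ_0^d\,h_2(T/Q_0)+P_gQ_0^d\,h_1(T/Q_0)} .
$$

The numerator and denominator lie in $\mathcal T^+_{2m+(d+1)n+3}$, and the denominator is positive wherever $g>0$. By Lemma IV.2, $a\mu\in\mathcal S_{3m+(d+1)n+3}$.

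Only the moments of $\zeta$ matter, and these amount to the lags $0,\dots,n$ of $\zeta/Q_0$. Subtract from their Toeplitz matrix the largest multiple of the all-ones matrix that keeps it positive semidefinite. This accounts for a line at $\theta=0$. The remaining matrix is singular, so by Carathéodory's theorem [15] it has a unique representing measure, which consists of at most $n$ lines. We can therefore take $\zeta\in\mathcal S_{n+1}$, and then $\nu\in\mathcal S_{3m+(d+2)n+4}$.

In the even case, maximize (6) over the even elements of $\mathcal U^+$. Conditions (7) still hold for every $\Pi\in\mathcal U^+$, since both sides depend only on the even part of $\Pi$. The measure $\zeta$ just constructed is even by uniqueness.

*The general case.* Convolve $\mu$ and $\nu^\circ$ with the Poisson kernel of radius $\rho<1$. This does not increase their distance. By Lemma IV.2(3), and because the smoothed $\nu^\circ$ has full support, the smoothed pair satisfies the assumptions above. Let $\nu_\rho$ be the resulting measure.

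By Lemma IV.2(2), the measures $\nu_\rho$ have a weak limit point $\nu$ as $\rho\to1$, with the same order bound. The elements of $\mathcal U$ are continuous, so $\nu$ has the moments of $\nu^\circ$. The total variation norm is weakly lower semicontinuous, so (8) holds. Evenness also passes to the limit.

*Proof of (1).* Apply (8) to each $\nu^\circ\in\mathbb Q$ and take the infimum. The switch $h=2\lambda$ gives the factor $5$ at order $3m+3n+4$. For general $N$, take the largest $d$ with $3m+(d+2)n+4\le N$. Then $d\ge(N-3m)/n-7$, and Lemma III.2(2) gives the exponential bound with $C=8C_0e^{\pi\sqrt7}$. ∎

**Remark IV.5.**

1. Under the first assumptions of the proof, the solution has the explicit form
$$\nu=\frac{\mu}{1+g\,h(\Lambda)/4}+\zeta ,$$
with $g$ given by (13). For the increasing switches of Lemma III.2, $\Lambda$ solves a concave maximization in $2n+1$ variables, and the factor in (8) is at most $1+4/d$.

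2. Under the same assumptions, the lines can be avoided. For $0<t<1$, the measure $\zeta+ta\mu$ has a positive integral against every nonzero element of $\mathcal U^+$. By [4], applied with a flat prior, it has the same moments as a density $1/\Lambda'$ with $\Lambda'\in\mathcal U$ strictly positive. This density has order at most $n$. The measure $(1-t)a\mu+\sigma/\Lambda'$ meets the same constraints and the same order bound. The bound on its distance from $\mu$ increases by at most $2t$.

### B. Problem II.2: Lower Bound

**Theorem IV.6.** There is an absolute constant $C'$ with the following property. Let $Q_0=1$, $n\ge1$, $0<\varepsilon\le e^{-2}$ and $L=\log(1/\varepsilon)$. For each $\alpha\in\{1,2\}$ there are an even prior $\mu_\alpha$ and real covariance lags $0,\dots,n$ such that $R^-=1$ and

$$
R_N^-\le1+\varepsilon\quad\Longrightarrow\quad N\ge\frac{n}{\alpha\pi^2}\big(L^2-C'L\log L\big). \tag{14}
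$$

The prior $\mu_1$ has order at most $2n(L+2)$. The prior $\mu_2$ is the white-noise spectrum $\sigma$.

*Proof.* See the Appendix. ∎

Let $N(m,n,\varepsilon)$ be the least $N$ such that $R_N^-\le(1+\varepsilon)R^-$ in every instance of Problem II.1 with $\mu\in\mathcal S_m$.

**Corollary IV.7.** For $\varepsilon$ below an absolute constant, and uniformly in $m\ge0$ and $n\ge1$,

$$N(m,n,\varepsilon)=\Theta\big(m+nL^2\big),\qquad L=\log(1/\varepsilon).$$

If $\varepsilon\to0$ with $2n(L+2)\le m=o(nL^2)$, then

$$N(m,n,\varepsilon)=\big(1+o(1)\big)\frac{nL^2}{\pi^2}.$$

In particular, the constant $\pi$ in (1) cannot be increased, even if $3m$ is replaced by a larger multiple of $m$.

*Proof.* Inequality (1) gives $N(m,n,\varepsilon)\le3m+nL^2/\pi^2+O(nL)$. If $\mu$ has exact order $m$ and meets the constraints, then $R^-=0$. By Lemma IV.2(2), $R_N^-=0$ then requires $N\ge m$. Combining this with (14) for $\alpha=2$ proves the first statement. The second follows from (14) for $\alpha=1$. ∎

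### C. Solutions of the Related Problems

**Corollary IV.8.** Let $N\ge3k+3n+4$, and put $\varepsilon=\min\{4,\,Ce^{-\pi\sqrt{(N-3k)/n}}\}$.

1. For every $\mu\in\mathcal M_1$, rational or not,
$$\max\{R^-,e_N(\mu)\}\le R_N^-\le(1+\varepsilon)R^-+(2+\varepsilon)\,e_k(\mu).$$
2. If $\mu\in\mathcal S_k\cap\mathcal M_1$, then
$$D^+\big(R/(1+\varepsilon)\big)\le D_N^+(R)\le D^+(R).$$

*Proof.* For (1), take $\mu'\in\mathcal S_k\cap\mathcal M_1$ and $\nu^\circ\in\mathbb Q$. Theorem IV.1, with prior $\mu'$, gives $\nu\in\mathbb Q\cap\mathcal S_N$ such that

$$\|\nu-\mu\|\le\|\mu'-\mu\|+(1+\varepsilon)\big(\|\nu^\circ-\mu\|+\|\mu-\mu'\|\big).$$

Take the infimum over $\mu'$ and $\nu^\circ$. For (2), apply Theorem IV.1 to each $\nu^\circ$ in the ball of radius $R/(1+\varepsilon)$. ∎

Part (1) answers question (c). In particular,

$$R^-_{3k+3n+4}\le5R^-+6e_k(\mu).$$

One may therefore reduce the order first, by any method, and restore the moments afterwards. The second step increases the order only linearly, and the final error is at most a constant times the sum of the two separate errors.

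## V. Relation to Other Distances

*$L_1$ distance.* Between absolutely continuous measures, total variation is the $L_1$ distance of the densities. For a strictly positive rational prior and strictly feasible data, Remark IV.5 shows that the upper bounds also hold when spectral lines are excluded.

*Relative entropy.* The solution of [4] has the form $\mu/\Lambda$ with $\Lambda\in\mathcal U$, and its order is at most $m+n$. Our solution with $h=2\lambda$ can be read as a weighted version of it. Indeed, $a=1/(1+2G\Lambda)$ minimizes pointwise the Lagrangian

$$\frac{a-1-\log a}{2G}+\Lambda a .$$

Proposition IV.4 supplies a low-order weight for which this entropy criterion also controls total variation.

*Hellinger distance.* In the scalar case the solution of [5] has the form $\mu/(1+\Lambda)^2$. The Kakutani–Hellinger distance satisfies $2d_{KH}^2\le\|\nu-\mu\|\le\sqrt8\,d_{KH}$, see [1, Sec. V]. These inequalities place a minimizer of $d_{KH}$ over $\mathbb Q$ within total variation distance $2\sqrt{R^-}$ of the prior. Theorem IV.1 gives $5R^-$, with an order that is still linear in $m+n$.

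In both solutions, and in the rational alpha-divergence solutions of [7], the order of $d\nu/d\mu$ does not depend on the prior. Example B shows that no method with this property can achieve a bound proportional to $R^-$.

## VI. Examples

### A. Example A

This example shows that exact optimality can require infinite order. It also supplies the instances for Theorem IV.6.

Let $Q_0=1$, $c(\theta)=\cos n\theta$ and $E=\{c>0\}$. Let $\mu=r\sigma\in\mathcal M_1$, where $r$ is a positive, continuous, even function of $c$. Then $\mu(E)=1/2$. Form $\nu^\circ$ by deleting the mass on $E$ and placing mass $1/(2n)$ at each of the $n$ points where $c=-1$. Thus $\|\nu^\circ-\mu\|=1$. Prescribe the lags $0,\dots,n$ of $\nu^\circ$.

For a feasible $\nu$, put $\xi=\nu-\mu$ and write $\xi^-=b\mu$ with $0\le b\le1$. Matching the moment of $1+c$ gives

$$\int(1+c)\,d\xi^+=\int(1+c)(b-1_E)\,d\mu .$$

We also have $\|\xi\|-1=2\int(b-1_E)\,d\mu$ and $-c\,(b-1_E)=|c|\,|b-1_E|$. Therefore

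$$
\|\nu-\mu\|-1=2\int|c|\,|b-1_E|\,d\mu+2\int(1+c)\,d\xi^+ . \tag{15}
$$

It follows that $R^-=1$. The absolutely continuous part of every minimizer has density $0$ on $E$ and $r$ off $E$, so no minimizer has finite order.

### B. Example B

Fix a factor $K\ge1$ and an integer $k$. We give a positive rational prior and data with $n=1$ and $Q_0=1$ for which the following holds. No feasible $\nu$ with absolutely continuous part $a\mu$, where $a$ has order at most $k$, satisfies $\|\nu-\mu\|\le KR^-$.

Put $\ell=1-\cos\theta$. Choose arcs $I\subset\{\ell\le1/(4K)\}$ and $I'\subset\{\ell\ge1\}$, with uniform probability measures $\sigma_I$ and $\sigma_{I'}$. Let $\mu_t\in\mathcal M_1$ have a positive trigonometric polynomial density and lie within distance $t^2$ of $(1-t)\sigma_I+t\sigma_{I'}$. Prescribe the moments of $(1-t)\sigma_I+t\delta_0$, where $\delta_0$ is the unit mass at $\theta=0$. Then $R^-\le2t+t^2$.

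Suppose that, along a sequence $t\to0$, there are feasible measures within distance $KR^-$ of $\mu_t$ whose factors $a_t$ have order at most $k$. Put $a_t'=\min\{a_t,1\}$. The distance bound and the moment constraint give

$$\int(1-a_t')\,d\mu_t\le Kt+O(t^2),\qquad\int\ell a_t'\,d\mu_t\le(1-t)\int\ell\,d\sigma_I .$$

Consequently,

$$
t\int a_t'\,d\sigma_{I'}\le(1-t)\int\ell(1-a_t')\,d\sigma_I+O(t^2)\le\frac t4+O(t^2). \tag{16}
$$

The distance bound also implies that $a_t\to1$ in measure on $I$. Write $1-a_t=P_t/Q_t$ with $P_t,Q_t\in\mathcal T_k$ and $\|P_t\|_\infty+\|Q_t\|_\infty=1$, and pass to a convergent subsequence. The limit of $P_t$ vanishes on $I$, so it is zero. The limit of $Q_t$ is therefore nonzero, and $a_t\to1$ almost everywhere on $\mathbb T$. This contradicts (16).

The assertion thus holds for all sufficiently small $t$.

## VII. Conclusion

Total variation approximation of a scalar spectrum under exact moment constraints has rational solutions of linear order that are optimal within a factor of five. For a factor $1+\varepsilon$, order $\Theta(m+n\log^2(1/\varepsilon))$ is sufficient and, in the worst case, necessary. The constant in the exponent of the convergence rate is exactly $\pi$. For arbitrary priors, the order constraint and the moment constraints can be handled separately, up to constant factors.

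We have not determined the best coefficient of $m$, which lies between $1$ and $3$. The bit complexity of the construction and the extension to matrix-valued spectra are also left open.

## Appendix: Proof of Theorem IV.6

All implied constants below are absolute. We may assume that $L$ is large, since otherwise (14) is trivial for a suitable $C'$. We use the notation and the data of Example A.

**1. The priors.** For $\alpha=2$ take $r=1$. For $\alpha=1$ take

$$
r=\frac1{M}\sum_{j=0}^{\lceil L\rceil}\frac{e^{-j}}{c^2+e^{-2j}},
$$

where $M$ normalizes the mass to one. Each summand has order $2n$ and integral $(1+e^{-2j})^{-1/2}\le1$. Thus $M\le L+2$, and the order $m$ of the prior is at most $2n(L+2)$.

If $\varepsilon\le|c|\le1$, one of the numbers $e^{-j}$ lies within a factor $e^{1/2}$ of $|c|$. Keeping only that summand gives

$$
|c|\,r\ge\frac1{3(L+2)}\qquad(\alpha=1,\ \ |c|\ge\varepsilon). \tag{17}
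$$

**2. A nearly optimal measure approximates a step function.** Suppose $R_N^-\le1+\varepsilon$. By Lemma IV.2(2) and lower semicontinuity, some feasible $\nu\in\mathcal S_N$ attains $R_N^-$. Write its absolutely continuous part as $a\mu$. As a rational function of $z=e^{i\theta}$, the function $a$ has degree at most $2(N+m)$.

Put $\omega=|a-1_{\mathbb T\setminus E}|$. In (15) we have $b=(1-a)^+$ and $\xi^+\ge(a-1)^+\mu$. Also $\omega\le|b-1_E|+(a-1)^+$, and $1+c\ge|c|$ when $|c|\le1/2$. Hence

$$
\int_{|c|\le1/2}|c|\,\omega\,d\mu\le\frac\varepsilon2 . \tag{18}
$$

The set $E$ consists of $n$ arcs, with centres $\varphi_j=2\pi j/n$ and half-width $\beta=\pi/(2n)$. For $0<v\le1/2$, attach to arc $j$ the two *outer points* $\varphi_j\pm(\beta+v/n)$ and the two *inner points* $\varphi_j\pm(\beta-v/n)$. At all four points, $v/2\le|c|=\sin v\le1/2$. Let $\omega_j(v)$ be the sum of $\omega$ over these points.

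Set

$$v_0=(2L\varepsilon)^{1/\alpha},\qquad v_1=1/L,\qquad H=\log(v_1/v_0)=L/\alpha-O(\log L).$$

We use (18), together with (17) if $\alpha=1$ and with $|c|\ge v/2$ if $\alpha=2$. In both cases,

$$
\sum_{j=1}^n\int_{v_0}^{v_1}\omega_j(v)\,v^\alpha\,\frac{dv}v=O(nL\varepsilon).
$$

Let $V_j$ be the set of $v\in(v_0,v_1)$ with $\omega_j(v)v^\alpha\le L\varepsilon$. By Markov's inequality,

$$
\sum_j\int_{(v_0,v_1)\setminus V_j}\frac{dv}v=O(n). \tag{19}
$$

On $V_j$ we have $2\omega_j(v)\le(v_0/v)^\alpha<1$.

**3. A logarithmic integral is large.** For large $L$ some $V_j$ is nonempty, so $a$ takes values on both sides of $1/2$. Thus $W=a/(1-a)$ is a nonconstant rational function of degree at most $2(N+m)$.

For a function $f$ on the circle, let $\Delta_jf(v)$ be its sum over the two outer points minus its sum over the two inner points. Put

$$\Phi(f)=\sum_{j=1}^n\int_{V_j}\Delta_jf(v)\,\frac{dv}v .$$

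For $v\in V_j$, we have $|W|\ge1/(2\omega_j)$ at the outer points and $|W|\le2\omega_j$ at the inner points. Hence $\Delta_j\log|W|\ge4\alpha\log(v/v_0)$ on $V_j$. With (19), this gives

$$
\Phi(\log|W|)\ge2\alpha nH^2-O(nH)=n\Big(\frac{2L^2}\alpha-O(L\log L)\Big). \tag{20}
$$

**4. Each zero or pole contributes little.** Let $f(\theta)=\log|e^{i\theta}-z_0|$ with $z_0\in\mathbb C$. We claim that

$$
|\Phi(f)|\le\frac{\pi^2}2+O(1/L). \tag{21}
$$

The functional $\Phi$ annihilates constants. Reflecting $z_0$ in the circle changes $f$ only by a constant, so we may assume $0<|z_0|\le1$. Let $s(\theta)\in[0,\pi]$ be the angular distance from $\theta$ to $\arg z_0$. Then $|e^{i\theta}-z_0|\ge s(\theta)/\pi$, and so

$$|f'|\le\pi/s,\qquad|f''|\le\pi^2/s^2 .$$

The quantity $\Delta_jf(v)$ is the difference of the two increments

$$f(\theta_*+v/n)-f(\theta_*-v/n)$$

at the endpoints $\theta_*=\varphi_j\pm\beta$. We distinguish three contributions.

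*The endpoint nearest to $\arg z_0$.* Rotate the circle so that $\theta_*=0$, and put $\tau=\tan(v/(2n))$. The increment equals

$$\log\left|\frac{A+\tau A'}{A-\tau A'}\right|,\qquad A=1-z_0,\quad A'=i(1+z_0).$$

It vanishes if $A$ or $A'$ is zero. Otherwise its absolute value is at most

$$\log\frac{|A|+\tau|A'|}{\big||A|-\tau|A'|\big|}.$$

Since $dv/v\le d\tau/\tau$, the contribution of this endpoint is bounded by Newman's integral

$$\int_0^\infty\log\Big|\frac{1+\tau}{1-\tau}\Big|\,\frac{d\tau}\tau=\frac{\pi^2}2 .$$

*The other endpoints of nearby arcs.* At most three arcs have $s(\varphi_j)\le2\pi/n$. Every endpoint other than the chosen nearest one is at distance at least $\pi/(2n)$ from $\arg z_0$. Hence $s\ge1/n$ within distance $v/n$ of it, and its increment is at most $2\pi v$ in absolute value.

*The remaining arcs.* If $s(\varphi_j)>2\pi/n$, then $s\ge s(\varphi_j)/2$ between the two outer points of arc $j$. Since $\Delta_jf$ is a second difference,

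$$|\Delta_jf(v)|\le\frac{2v}n\cdot2\beta\cdot\frac{4\pi^2}{s(\varphi_j)^2}=\frac{8\pi^3v}{(n\,s(\varphi_j))^2}.$$

The centres are spaced $2\pi/n$ apart, so these terms sum to $O(v)$.

The last two contributions total $O(v)$. Integrating against $dv/v$ up to $v_1=1/L$ proves (21).

**5. Counting.** Up to an additive constant, $\log|W|$ is a signed sum of at most $4(N+m)$ functions of the form treated in Step 4. By (20) and (21),

$$
4(N+m)\Big(\frac{\pi^2}2+O(1/L)\Big)\ge n\Big(\frac{2L^2}\alpha-O(L\log L)\Big).
$$

Since $m=O(nL)$, this is (14). ∎
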